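\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}[1]{R_T^{\mathrm{#1}}}
\let\epsilon\varepsilon

\begin{document}
\title{\textbf{Robust Contracts That Keep Up with Technology}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal contracts with a sequence of short-lived, risk-neutral agents whose action sets she does not know. These sets may expand at any time and in any way, including in response to her past contracts, but they never shrink. She chooses from a bounded convex class of contracts that contains the linear ones. We measure her worst-case average regret against a principal who knows each period's action set and offers the best contract in the class for it. We characterize the classes that are learnable, in the sense that this regret can be driven to zero. The condition is the same whether she observes actions or only output, and whether the action set expands or stays fixed. For monotone contracts it is equicontinuity. For a class of dimension $d$, minimax regret over $T$ periods is, up to logarithmic factors, of order $T^{-1/(2d+2)}$ if actions are observed and $T^{-1/(2d+4)}$ if only output is. In a learnable class with a nonlinear contract, linear contracts fail to minimize regret over long horizons. If instead output ranges over $[0,1]$ and the class includes arbitrarily steep bonuses for top output, a lottery over linear contracts minimizes regret at every horizon.
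\end{abstract}

\section{Introduction}

A principal who does not know what her agent can do has a good reason to pay him a fixed share of output. \cite{Carroll} shows that a linear contract is optimal if she knows only some of the available actions and evaluates contracts by the worst case over the rest. Most principals hire more than once, however, and each hire tells them something. \cite{Liu} asks whether linearity survives this opportunity to explore. Liu's principal meets agents in sequence and observes their actions. Their action sets, or \emph{technologies}, may be independent, constant, or \emph{advancing}, which means that actions can be added but not removed. In each case, some maxmin-optimal deterministic policy offers only linear contracts on the path.

The maxmin criterion gives little credit for learning. There is a single technology under which even a fully informed principal earns no more than a static lottery over linear contracts guarantees \citep{PT,KPTTV}. A policy can therefore be maxmin optimal and still overlook large profits under other technologies. This leaves open how much of her ignorance the principal can overcome by exploring.

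The question is hardest under advancing technology. Think of a platform whose workers keep finding better ways to do a task and new ways to game its pay scheme. An action that was unavailable yesterday may be available today, so the platform can never rule one out. A slight change in costs can make the profit from a contract jump up or down, and this can happen in every period. It is not obvious that any pay policy can keep up.

We show that one can, and we determine when and how fast. We keep the contracting environment of \cite{Liu} and change the criterion to regret (Section~\ref{sec:model}). The principal chooses from a bounded convex class of contracts containing the linear ones. She is compared with a principal who knows the technology of every period and offers that period's best contract in the class. She need not know any productive action at the outset, and she need not observe actions.

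The main result characterizes the classes in which worst-case average regret can be made to vanish (Theorem~\ref{thm:main}). A \emph{ladder} is a sequence of output distributions, each of which some contract in the class favors over all its predecessors by a fixed margin. If ladders have bounded length for each margin, the principal can keep up with any advancing technology while observing only output. Otherwise she cannot learn even a constant technology while observing actions. Whatever class can be learned in the easiest setting can thus be learned in the hardest. For monotone contracts the condition is equicontinuity (Proposition~\ref{prop:mono}). Contracts with bounded slopes satisfy it, and arbitrarily sharp quotas on a continuum of outputs do not.

The reason is that an advancing technology moves the \emph{agent's} payoff from each contract in one direction only. Since that payoff is bounded, bounded ladders imply that it can seldom rise by much. Between such occasions the agents' choices nearly obey revealed preference, and a small extra share of output protects the principal against the discrepancy.

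Next, we find the speed of learning for every class of finite dimension $d$ (Theorem~\ref{thm:rates}). Up to logarithmic factors, average regret $\epsilon$ takes of the order of $\epsilon^{-(2d+2)}$ periods if actions are observed, and $\epsilon^{-(2d+4)}$ periods if only output is. These bounds require no limit on the number, size or timing of innovations.

Finally, we return to linear contracts (Section~\ref{sec:const}). In a learnable class with a nonlinear contract, every linear policy has regret bounded away from zero. Our policies have vanishing regret, and they also approach the optimal maxmin guarantee for every set of known actions at once (Proposition~\ref{prop:linear}). Linearity returns at the other extreme. If output ranges over $[0,1]$ and the class includes arbitrarily steep bonuses for top output, a lottery over linear contracts attains the minimax regret, $1/e$, at every horizon (Theorem~\ref{thm:linear}). Better contracts may then exist, but no amount of exploration is sure to find them.

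\paragraph{Related Literature}
The three notions of technology come from \cite{Liu}. The device of adding a share of residual output to a contract appears there, in the revealed-preference models of \cite{AG} and \cite{BR}, and in \cite{Zhu}. \cite{Kam} shows that randomization improves on Carroll's guarantee. We take the logarithmic lottery and the equal-profit cost function from \cite{PT} and \cite{KPTTV}. The constant $1/e$ is familiar from minimax-regret pricing \citep{BS}.

Online contract design, initiated by \cite{HSV} and developed by \cite{Zhu}, studies regret against a fixed population of agents. The closest paper is \cite{ASZ}, which obtains the sharp average regret $T^{-1/(d+2)}$, up to logarithms, for bounded contracts on $d+1$ outputs. We borrow its use of the coordinates of \cite{Minty}, and our rate-optimal policy for observed output restarts a version of its algorithm. Like both that paper and \cite{Zhu}, we prove lower bounds by discounting one action among many. Their environments are stationary, and their benchmark is a single contract. What is new here is a benchmark that moves with the technology, the matching bounds against it, the policy for observed actions, and a necessary and sufficient condition on the class. \cite{DFPS} study the complexity of contract classes when the principal sees sampled agent types.

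Restarting is the standard response to nonstationarity when a bound on the variation of payoffs is assumed \citep{BGZ}. Profits obey no such bound in our model, and we derive a substitute from the agents' optimization. Ladders are related to the eluder dimension of \cite{RVR}, and our use of Ramsey's theorem resembles that of \cite{LKFS}. We also use adaptive refinement in the manner of \cite{KSU}.

\medskip
Section~\ref{sec:model} presents the model and the benchmark of independent technology. Section~\ref{sec:adv} states the characterization and the rates, and describes the policies. Section~\ref{sec:const} shows what cannot be learned under constant technology and draws the consequences for linear contracts. Section~\ref{sec:concl} closes the paper, and Appendix~\ref{app} gives the proofs.

\section{Model}\label{sec:model}

\subsection{Notation}
Output lies in a compact set $Y\subseteq[0,1]$ with $0\in Y$ and $\bar y\equiv\max Y>0$. The set $\Delta(Y)$ of distributions carries the weak topology. We write $\ip{f}{F}$ for the expectation of $f$ under $F$, and we also use $y$ for the identity function. For $\lambda\in[0,1]$, the \emph{dilution} $\lambda\circ F$ is $\lambda F+(1-\lambda)\delta_0$, where $\delta_x$ is the point mass at $x$.

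\subsection{Setup}
A principal (she) faces $T$ agents (he), one per period. Everyone is risk neutral. An \emph{action} $a=(F,c)$ consists of a distribution $F\in\Delta(Y)$ and a cost $c\ge0$. A \emph{technology} is a compact set of actions containing the null action $(\delta_0,0)$.

A \emph{contract} is a continuous function $w:Y\to[0,1]$ with $w(0)=0$. It is \emph{linear} if it is a multiple of $y$. The principal chooses from a \emph{class} $W$, by which we always mean a convex set of contracts that is closed in the uniform norm and contains $0$ and $y$. The payoffs of the agent and the principal are
\[
U(w,a)\equiv\ip{w}{F}-c,\qquad \pi(w,a)\equiv\ip{y-w}{F},
\]
and their sum is the \emph{surplus} of $a$. The agent's \emph{rent} is $u_A(w)\equiv\max_{a\in A}U(w,a)\in[0,1]$, and $BR(w\mid A)$ is the set of maximizers. Let
\[
V(w\mid A)\equiv\max_{a\in BR(w\mid A)}\pi(w,a),\qquad V^*(A)\equiv\sup_{w\in W}V(w\mid A).
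\]

Period $t$ unfolds in three stages.
\begin{enumerate}
\item Nature, having seen everything before period $t$, privately chooses a technology $A_t$.
\item The principal offers $w_t\in W$, possibly at random.
\item Agent $t$ takes a best response $a_t=(F_t,c_t)$ attaining $V(w_t\mid A_t)$, and output is drawn from $F_t$. Nature resolves any remaining ties.
\end{enumerate}

\subsection{Histories and Regret}
Technology is \emph{independent} (ind) if nature is unrestricted, \emph{advancing} (adv) if $A_1\subseteq\dots\subseteq A_T$, and \emph{constant} (con) if $A_1=\dots=A_T$. The principal observes either past outputs only (out), or past outputs and actions, including their costs (act). A \emph{policy} is a measurable rule for choosing $w_t$ from her observations and past contracts. Her \emph{minimax regret} is
\[
R_T\equiv\inf_{\text{policy}}\ \sup_{\text{nature}}\ \frac1T\,\E\sum_{t=1}^T\big[V^*(A_t)-\pi(w_t,a_t)\big],
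\]
with superscripts indicating the setting. Each summand lies in $[0,2]$. Replacing $\pi(w_t,a_t)$ by realized profit does not change the expectation. Among the four settings with constant or advancing technology, $\Reg{con,act}$ is the smallest and $\Reg{adv,out}$ the largest.

\subsection{Independent Technology}\label{sec:ind}
We record two static facts, following \cite{PT} and \cite{KPTTV}. First, $s\mapsto u_A(sy)$ is convex, $1$-Lipschitz and zero at $s=0$. Its derivative is almost everywhere the mean output of a best response. Hence, for $\bar s<1$,
\begin{equation}\label{eq:env}
\int_0^{\bar s}V(sy\mid A)\,\frac{ds}{1-s}=u_A(\bar sy).
\end{equation}
Drawing the share with density $1/(1-s)$ on $[0,1-1/e]$ therefore earns at least $u_A(y)-1/e$. Since $u_A(y)$ is the largest surplus, it is at least $V^*(A)$, and so
\begin{equation}\label{eq:e}
\Reg{ind,out}\le1/e.
\end{equation}
Under independent technology, regret does not vanish for any class; see the end of the proof of Lemma~\ref{lem:lower}.

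Second, dilutions limit profit. Suppose $a=(F,c)$ is a best response to $w$, and an action $a'$ with distribution $\lambda\circ F$ is available. Then $U(w,a)\ge U(w,a')$ reads
\begin{equation}\label{eq:dil}
(1-\lambda)\,\pi(w,a)\le\text{surplus of }a-\text{surplus of }a'.
\end{equation}
For $p>0$, define the \emph{equal-profit cost} of mean output $q$ by
\[
\Gamma_p(q)\equiv\sup_{0\le s<1}\{sq+p\ln(1-s)\}=\begin{cases}0,&q\le p,\\ q-p-p\ln(q/p),&q\ge p.\end{cases}
\]
With this cost, dilution by $\lambda$ lowers surplus by at most $p\ln(1/\lambda)$. Letting $\lambda\uparrow1$ in \eqref{eq:dil}, a best response yields profit at most $p$ whenever it and all its dilutions are available at cost $\Gamma_p$ plus a common constant.

\section{Advancing Technology}\label{sec:adv}

\subsection{Learnable Classes}

\begin{Def}[Ladder]
For $\delta>0$, a \emph{$\delta$-ladder} is a finite sequence of pairs $(w_k,F_k)\in W\times\Delta(Y)$ such that $\ip{w_k}{F_k-F_j}\ge\delta$ whenever $j<k$. Let $\ell(\delta)$ be the supremum of the lengths of $\delta$-ladders.
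\end{Def}

The definition involves only the shapes of the contracts. It makes no reference to costs, profits or observations.

\begin{Thm}\label{thm:main}
For every class $W$, the following are equivalent:
\begin{enumerate}
\item $\ell(\delta)<\infty$ for every $\delta>0$.
\item $\Reg{adv,out}\to0$ as $T\to\infty$.
\item $\inf_T\Reg{con,act}=0$.
\end{enumerate}
When they hold, deterministic policies achieve the convergence in statement 2.
\end{Thm}

We call such a class \emph{learnable}. For monotone contracts, learnability has a familiar description.

\begin{Prop}\label{prop:mono}
Every equicontinuous class is learnable. A class of nondecreasing contracts is learnable only if it is equicontinuous.
\end{Prop}

Thus every class is learnable when $Y$ is finite. On $Y=[0,1]$, the contracts for which both $w$ and $y-w$ are nondecreasing, among them debt and equity, form a learnable class of infinite dimension. The class of all nondecreasing contracts on $[0,1]$ is not learnable.

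In Theorem~\ref{thm:main}, statement 2 trivially implies statement 3. Section~\ref{sec:const} shows that 3 implies 1. The argument that 1 implies 2 has two steps.

\subsubsection{Proof Step 1: Large Advances Are Rare}
For technologies $A\subseteq A'$, measure the \emph{advance} by
\[
\zeta(A,A')\equiv\sup_{w\in W}\sqrt{u_{A'}(w)-u_A(w)}\in[0,1].
\]
A small advance can change the profit from a given contract a great deal. It cannot much disturb revealed preference or raise the optimal profit.

\begin{Lem}\label{lem:advance}
Let $A\subseteq A'$ and $\zeta=\zeta(A,A')$.
\begin{enumerate}
\item[(a)] If $w,w'\in W$, $(F,c)\in BR(w\mid A)$ and $(F',c')\in BR(w'\mid A')$, then $\ip{w'-w}{F'-F}\ge-\zeta^2$.
\item[(b)] $V^*(A')\le V^*(A)+2\zeta$.
\item[(c)] Any chain $A^0\subseteq A^1\subseteq\cdots$ has at most $\lceil2/\delta\rceil\ell(\delta/2)$ steps with $\zeta(A^{i-1},A^i)^2>\delta$.
\end{enumerate}
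\end{Lem}

Our policies divide time into consecutive \emph{blocks}. The \emph{advance of a block} is the advance from the technology of its first period to that of the next block's first period, or to $A_T$ for the last block. The principal never needs to know it.

\subsubsection{Proof Step 2: Disappointments Are Rare}\label{sec:policy}
Fix $\epsilon\in(0,1)$. Each block consists of several \emph{trials} of $n$ periods, and the principal starts each block afresh. A \emph{conjecture} is a pair $(w,F)\in W\times\Delta(Y)$, read as the claim that $w$ induces $F$. Its \emph{promise} is $\ip{y-w}{F}$. Let $v_k$ be the contract offered in trial $k$, and $G_k$ the empirical distribution of output in that trial. Before trial $l$, a conjecture is \emph{unrefuted} if
\begin{equation}\label{eq:unref}
\ip{v_k-w}{G_k-F}>-3\epsilon^2\quad\text{for all }k<l.
\end{equation}
In trial $l$, the principal picks an unrefuted conjecture $(w_l,F_l)$ whose promise is within $\epsilon$ of the supremum over unrefuted conjectures.\footnote{If there is none, she picks any conjecture. Unrefuted conjectures form an open set, so she can choose measurably from a fixed countable dense list.} She offers
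\[
v_l=w_l+\epsilon(y-w_l).
\]
Either the trial nearly delivers the promise, or it refutes the conjecture by a margin. The next lemma bounds how often the latter can happen. The principal never estimates a cost.

\begin{Lem}\label{lem:ramsey}
Suppose $\ell(\delta/3)<\infty$. There is an $N$ such that every sequence $(w_k,F_k,v_k,G_k)$ in $(W\times\Delta(Y))^2$ satisfying
\[
\ip{v_k-w_l}{G_k-F_l}\ge\ip{v_k-w_k}{G_k-F_k}+\delta\quad\text{for all }k<l
\]
has length at most $N$.
\end{Lem}

\subsection{The Speed of Learning}

The \emph{dimension} of a class is that of its linear span. Linear contracts have dimension one, and the class of all contracts on $d+1$ outputs has dimension $d$. From now on, $C$ denotes a positive constant that depends only on $Y$ and $W$ and may change between occurrences.

\begin{Thm}\label{thm:rates}
Let $W$ be any class of dimension $d<\infty$. For all sufficiently large $T$,
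\begin{align*}
C^{-1}\,T^{-1/(2d+2)}&\le\Reg{adv,act}\le C\,T^{-1/(2d+2)}\Lambda_T,\\
C^{-1}\,T^{-1/(2d+4)}&\le\Reg{adv,out}\le C\,T^{-1/(2d+4)}\sqrt{\ln T},
\end{align*}
where $\Lambda_T=1$ if $d\ge2$ and $\Lambda_T=(\ln T)^{1/3}$ if $d=1$. Deterministic policies attain the upper bounds. The lower bounds hold even if nature must fix all technologies in advance.
\end{Thm}

The exponents have a simple reading. Nature can afford about $\epsilon^{-(d+2)}$ advances of size $\epsilon$. Finding what one such advance has made possible takes about $\epsilon^{-d}$ periods with observed actions, and $\epsilon^{-(d+2)}$ periods with observed output. The horizon needed for regret $\epsilon$ is the number of advances times the search time.

\subsubsection{Proof Step 1: A Budget for Technological Change}
Fix a basis $\phi=(\phi_1,\dots,\phi_d)$ of the span of $W$. Identify each contract, including $y$, with its coordinate vector, so that $W$ is a compact convex subset of $\mathbb R^d$. For $a=(F,c)$, let $\mu(a)=\E_F[\phi]$, so that $\ip wF=w\cdot\mu(a)$. Let $Z$ be a closed cube containing all sums $w+\mu(a)$. For $z\in\mathbb R^d$, define
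\[
P_A(z)\equiv\max_{w\in W}\big\{z\cdot w-\tfrac12|w|^2-u_A(w)\big\},\qquad \Pi_A(z)\equiv\big(y-w_A(z)\big)\cdot\big(z-w_A(z)\big),
\]
where $w_A(z)$ is the unique maximizer. This splits $z$ into a contract and a response, and $\Pi_A(z)$ is the resulting profit.

\begin{Lem}\label{lem:budget}
\begin{enumerate}
\item[(a)] $\Pi_A$ is $C$-Lipschitz on $Z$, and $\max_Z\Pi_A=V^*(A)$.
\item[(b)] If $A\subseteq A'$, then $|\Pi_A-\Pi_{A'}|\le C\sqrt{P_A-P_{A'}}\le C\zeta(A,A')$ on $Z$.
\item[(c)] Every chain $A^0\subseteq A^1\subseteq\cdots$ satisfies $\sum_i\zeta(A^{i-1},A^i)^{d+2}\le C$.
\end{enumerate}
\end{Lem}

By part (c) and H\"older's inequality, the advances $\zeta_1,\dots,\zeta_n$ of any $n$ blocks satisfy
\begin{equation}\label{eq:holder}
\textstyle\sum_{i=1}^n\zeta_i\le Cn^{1-1/(d+2)}.
\end{equation}

\subsubsection{Proof Step 2: Rate-Optimal Policies}
Fix a precision $\eta\in(0,1]$. If actions are observed, let $K$ consist of the null action and all actions seen so far. Because technology advances, $K\subseteq A_t$. To \emph{probe} $z\in Z$ at scale $m\in[\eta,1]$, the principal computes $\bar w=w_K(z)$ as if $K$ were the whole technology, and offers $\bar w+m(y-\bar w)$. The probe's \emph{score} is $\Pi_K(z)$. The response $a_t$ is a \emph{surprise} if $U(\bar w,a_t)>u_K(\bar w)+\eta^2$.

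\begin{Lem}\label{lem:probe}
At most $C\eta^{-(d+2)}$ probes ever end in a surprise. Any other probe, with score $\sigma$ and profit $\pi_t=\pi(w_t,a_t)$, satisfies
\[
|\Pi_{A_t}(z)-\sigma|\le\tfrac12(\pi_t-\sigma)+Cm\quad\text{and}\quad \pi_t\ge\Pi_{A_t}(z)-Cm.
\]
\end{Lem}

A single period thus earns nearly $\Pi_{A_t}(z)$ and gives a rough measure of it. In each block, the principal probes finer and finer grids, keeping only the regions with high scores.

If only output is observed, she uses the iteration of \cite{ASZ}. Within a block, each grid point $z\in Z$ keeps its own contract, starting from $w_1=0$. On the $k$th use of $z$, she offers $w_k$, sees output $y_k$, and sets
\begin{equation}\label{eq:sgd}
w_{k+1}=\operatorname{proj}_W\Big(w_k+\frac2k\big(z-w_k-\phi(y_k)\big)\Big).
\end{equation}
The next lemma shows that this iteration tolerates an adversarial advance.

\begin{Lem}\label{lem:sgd}
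Let $T\ge2$ and $\eta\ge1/T$. Consider a block with first technology $A$ and advance $\zeta$. Let $(w^*,a^*)$ attain $V^*(A)$, and let $z$ be within $\eta$ of $w^*+\mu(a^*)$. With probability at least $1-1/T$, for every $n$, the average realized profit over the first $n$ uses of $z$ in the block is at least
\[
V^*(A)-C(\eta+\zeta)-C\sqrt{\ln T/n}.
\]
\end{Lem}

\subsubsection{Proof Step 3: Worst-Case Technologies}
Nature starts from a technology under which many contracts are equally profitable, and makes one hidden action slightly cheaper. It cannot withdraw this action once the principal has had time to find it. Instead it makes the neighboring actions cheaper too, which destroys most of the gain, and then hides another. When it runs out of hiding places, it lowers the whole cost function and begins again.

\begin{Lem}\label{lem:lower}
Both lower bounds in Theorem~\ref{thm:rates} hold with technologies fixed in advance.
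\end{Lem}

\section{Constant Technology}\label{sec:const}

\subsection{Hiding an Action on a Ladder}
Fix $0<p<x$, $\gamma>0$, a positive integer $M$, and distributions $F_0,\dots,F_{M^T}$ with common mean $x$. Write $k\in\{0,\dots,M^T-1\}$ with $T$ digits in base $M$. Let $k_t$ keep the first $t$ digits of $k$ and replace the others by zeros, so that $k_1\le\dots\le k_T=k$. The technology $A(k)$ consists of:
\begin{enumerate}
\item the null action;
\item for each $j\le k$, the \emph{family} of actions $\big((q/x)\circ F_j,\ \Gamma_p(q)+(t-1)\gamma\big)$ with $q\in[0,x]$, where $t\ge1$ is the first index with $j\le k_t$;
\item the \emph{target} $\big(F_{k+1},\ \Gamma_p(x)+T\gamma\big)$.
\end{enumerate}
Only the target lacks dilutions, so only the target can yield more than $p$. The surcharges ensure that, with high probability, each observed action reveals at most one more digit of $k$.

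\begin{Lem}\label{lem:hide}
If $k$ is uniformly distributed and every agent has technology $A(k)$, then every policy earns expected average profit at most $p+T/(\gamma M)$, even if actions are observed.
\end{Lem}

A principal who knows $k$ does better if the distributions form a ladder.

\begin{Lem}\label{lem:target}
Suppose some $w\in W$ has $\ip{w}{F_{k+1}-F_j}\ge\delta$ for all $j\le k$. If $p=x/2$ and $T\gamma\le x\delta/16$, then $V^*(A(k))\ge p+x\delta/16$.
\end{Lem}

Unbounded ladders let nature take $M$ as large as it likes, which gives the remaining implication of Theorem~\ref{thm:main}.

\subsection{Linear Contracts}
For rich classes, the same construction yields the exact value.

\begin{Thm}\label{thm:linear}
Let $Y=[0,1]$. Suppose that, for every $\epsilon\in(0,1)$, the class $W$ contains a contract that vanishes on $[0,1-\epsilon]$ and pays $1$ at output $1$. Then $R_T=1/e$ for every $T$, under each of the three notions of technology, with or without observed actions. It is optimal to offer linear contracts whose shares are drawn independently with density $1/(1-s)$ on $[0,1-1/e]$.
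\end{Thm}

The hypothesis holds for the class of all contracts, of all nondecreasing contracts, and of all convex contracts. Learnable classes behave in the opposite way. For a technology $A_0$ with an action of positive surplus, let
\[
v(A_0)\equiv\sup_{0<s<1}\frac{u_{A_0}(sy)}{-\ln(1-s)}.
\]
This is the static randomized guarantee of \cite{PT} and \cite{KPTTV} when the actions in $A_0$ are known.

\begin{Prop}\label{prop:linear}
\begin{enumerate}
\item[(a)] If $W$ contains a nonlinear contract, then $\sup_{s}V(sy\mid A)<V^*(A)$ for some technology $A$.
\item[(b)] A policy with worst-case regret $r$ under advancing technology earns expected average profit at least $v(A_0)-r$ whenever $A_0\subseteq A_1$. No policy guarantees more than $v(A_0)$, even under constant technology.
\end{enumerate}
\end{Prop}

In a learnable class with a nonlinear contract, a restriction to linear contracts therefore has a lasting cost under some technologies. Over long horizons it buys no additional worst-case protection.

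\section{Conclusion}\label{sec:concl}
When actions are never lost, a principal can keep up with arbitrary innovation and gaming while observing nothing but output. Whether she can do so depends only on the class of contracts against which she is measured. Observing actions, or facing a constant technology, affects only how fast she learns. Under the regret criterion, linear contracts remain optimal when arbitrarily steep bonuses are available, and cease to be so over long horizons in any larger class that can be learned.

The analysis assumes short-lived agents and bounded payments. The lower bounds assume that no productive action is known at the outset, and we have ignored computation. Whether a principal can also keep up with a patient agent who withholds his innovations remains open.

\appendix
\section{Proofs of Results in the Main Text}\label{app}

\subsection{Proofs for Section~\ref{sec:adv}}

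\begin{proof}[Proof of Lemma~\ref{lem:advance}]
(a) Write $a=(F,c)$ and $a'=(F',c')$. Since $a\in A'$, we have $U(w',a')\ge U(w',a)$. Also $U(w,a')\le u_{A'}(w)\le U(w,a)+\zeta^2$. Subtract the second inequality from the first.

(b) Take $w'\in W$ and $a'\in BR(w'\mid A')$. For $m\in(0,1]$, let $w=w'+m(y-w')$ and $a\in BR(w\mid A)$. Part (a) gives $\ip{y-w'}{F}\ge\pi(w',a')-\zeta^2/m$. Therefore
\[
V^*(A)\ge(1-m)\ip{y-w'}{F}\ge\pi(w',a')-m-\zeta^2/m.
\]
Take $m=\zeta$, or let $m\downarrow0$ if $\zeta=0$.

(c) For each such step $i$, choose $w_i\in W$ and $a_i=(F_i,c_i)\in A^i$ with $U(w_i,a_i)>u_{A^{i-1}}(w_i)+\delta$. Then $c_i\in[0,1]$. For an earlier such step $j$ we have $a_j\in A^{i-1}$, so $\ip{w_i}{F_i-F_j}>\delta+c_i-c_j$. Cover $[0,1]$ by $\lceil2/\delta\rceil$ intervals of length $\delta/2$. The steps with costs in any one interval form a $(\delta/2)$-ladder.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ramsey}]
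Let $b_k=\ip{w_k}{F_k-G_k}\in[-1,1]$. Expanding the hypothesis gives
\[
\ip{v_k}{F_k-F_l}+\ip{w_l}{G_l-G_k}+(b_l-b_k)\ge\delta\quad\text{for }k<l.
\]
Pass to a subsequence, containing a fraction at least $1/\lceil6/\delta\rceil$ of the terms, on which the $b_k$ differ by at most $\delta/3$. For each pair $k<l$ in it, one of the first two terms is at least $\delta/3$. Color the pair by such a term. If the sequence is long enough, Ramsey's theorem yields $\ell(\delta/3)+1$ indices whose pairs all have one color. With the first color, the pairs $(v_k,F_k)$ in reverse order form a $(\delta/3)$-ladder. With the second, the pairs $(w_k,G_k)$ in their given order do. Either contradicts the definition of $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, 1 implies 2]
Fix $\epsilon\in(0,1)$, and take $N$ from Lemma~\ref{lem:ramsey} with $\delta=\epsilon^2$. Use the policy of Section~\ref{sec:policy} with $M=\lceil N/\epsilon\rceil$ trials per block, and with $n$ so large that $2M\exp(-n\epsilon^4/2)\le\epsilon$.

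Consider a complete block with first technology $A$ and advance $\zeta$. Choose $w^*\in W$ and $a^*=(F^*,c^*)\in BR(w^*\mid A)$ with $\pi(w^*,a^*)\ge V^*(A)-\epsilon$. These are determined before any output of the block. Let $\bar F_k$ be the average of the distributions chosen in trial $k$. By the Azuma--Hoeffding inequality, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:azuma}
|\ip{v_k-w^*}{G_k-\bar F_k}|\le\epsilon^2\quad\text{for all }k\le M.
\end{equation}

Suppose \eqref{eq:azuma} holds and $\zeta\le\epsilon$. Averaging Lemma~\ref{lem:advance}(a) over trial $k$ and using \eqref{eq:azuma} gives $\ip{v_k-w^*}{G_k-F^*}\ge-2\epsilon^2$. So $(w^*,F^*)$ is never refuted, and every chosen conjecture promises at least $V^*(A)-2\epsilon$.

Call trial $k$ \emph{disappointing} if $\ip{v_k-w_k}{G_k-F_k}\le-4\epsilon^2$. By \eqref{eq:unref} and Lemma~\ref{lem:ramsey}, at most $N$ trials are disappointing. In any other trial, $\ip{y-w_k}{G_k-F_k}>-4\epsilon$. Its average realized profit is therefore
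\[
(1-\epsilon)\ip{y-w_k}{G_k}\ge\ip{y-w_k}{F_k}-5\epsilon\ge V^*(A)-7\epsilon.
\]
Lemma~\ref{lem:advance}(b) gives $V^*(A_t)\le V^*(A)+2\epsilon$ throughout the block. Average realized regret in the block is thus at most $9\epsilon+2N/M\le11\epsilon$.

Failures of \eqref{eq:azuma} add at most $2\epsilon$ in expectation. By Lemma~\ref{lem:advance}(c), the number of blocks with $\zeta>\epsilon$ is bounded independently of $T$, and at most one block is incomplete. Hence $\limsup_T\Reg{adv,out}\le13\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
An equicontinuous class has a finite $(\delta/4)$-net $w^1,\dots,w^n$ in the uniform norm, by the Arzel\`a--Ascoli theorem. Along a $\delta$-ladder, the vectors $(\ip{w^i}{F_k})_{i\le n}\in[0,1]^n$ are $(\delta/2)$-separated in the maximum norm. Their number is therefore bounded.

Now suppose $W$ consists of nondecreasing contracts and is not equicontinuous. There are $\delta>0$, contracts $w_n\in W$ and outputs $y_n\to y^*$ with $|w_n(y_n)-w_n(y^*)|>\delta$. Pass to a subsequence along which $y_n$ is strictly monotone. Since each $w_n$ is continuous, we can thin it further so that $|w_n(y_n)-w_n(y_{n+1})|>\delta$ for all $n$. If $y_n$ increases, every initial segment of the pairs $(w_n,\delta_{y_{n+1}})$ is a $\delta$-ladder. If it decreases, every initial segment of the pairs $(w_n,\delta_{y_n})$ is a $\delta$-ladder when reversed.
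\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
The function $u_A$ is convex and continuous, and $w_A$ is the proximal map of its restriction to $W$. We use three standard properties \citep{Moreau}: $w_A$ is $1$-Lipschitz; $\nabla P_A=w_A$; and $\bar w\in W$ equals $w_A(z)$ if and only if
\begin{equation}\label{eq:prox}
u_A(w)\ge u_A(\bar w)+(z-\bar w)\cdot(w-\bar w)\quad\text{for all }w\in W.
\end{equation}
In particular, $w_A(w+\mu(a))=w$ whenever $w\in W$ and $a\in BR(w\mid A)$.

(a) Both factors of $\Pi_A$ are bounded and Lipschitz on $Z$. The last observation gives $\Pi_A(w+\mu(a))=\pi(w,a)$, so $\max_Z\Pi_A\ge V^*(A)$. Conversely, let $\bar w=w_A(z)$, $v=\bar w+m(y-\bar w)$ with $m\in(0,1)$, and $b\in BR(v\mid A)$. By \eqref{eq:prox},
\[
m(y-\bar w)\cdot\mu(b)\ge u_A(v)-u_A(\bar w)\ge m\Pi_A(z).
\]
Thus $V^*(A)\ge\pi(v,b)\ge(1-m)\Pi_A(z)$. Let $m\downarrow0$.

(b) Let $D=P_A-P_{A'}$ and $\zeta=\zeta(A,A')$. Then $0\le D\le\zeta^2$ on $\mathbb R^d$, and $\nabla D=w_A-w_{A'}$ is $2$-Lipschitz. Hence
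\[
0\le D\big(z-\tfrac12\nabla D(z)\big)\le D(z)-\tfrac14|\nabla D(z)|^2.
\]
So $|w_A-w_{A'}|\le2\sqrt D$, which gives (b). It also shows that $\sqrt D$ is $1$-Lipschitz.

(c) Keep this notation. Choose $w\in W$ with $u_{A'}(w)-u_A(w)=\zeta^2$, take $a\in BR(w\mid A')$, and let $z=w+\mu(a)\in Z$. Since $w_{A'}(z)=w$, evaluating the objective of $P_A(z)$ at $w$ gives $D(z)\ge\zeta^2$. Then $D\ge\zeta^2/4$ on the ball of radius $\zeta/2$ around $z$. The integral of $D$ over the unit neighborhood of $Z$ is therefore at least $C^{-1}\zeta^{d+2}$. Along a chain, the functions $D$ telescope to a function bounded by one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
After a surprise, $\zeta(K,K\cup\{a_t\})>\eta$. Apply Lemma~\ref{lem:budget}(c) to the chain of sets $K$.

Suppose there is no surprise, and let $r=\pi(\bar w,a_t)$. Then $\pi_t=(1-m)r\ge r-m$, and
\[
u_{A_t}(w_t)=U(\bar w,a_t)+mr\le u_K(\bar w)+m^2+mr.
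\]
Moreover, $z\cdot w_t-\frac12|w_t|^2=z\cdot\bar w-\frac12|\bar w|^2+m\sigma-\frac12m^2|y-\bar w|^2$. Evaluating the objective of $P_{A_t}(z)$ at $w_t$ thus gives
\[
D\equiv P_K(z)-P_{A_t}(z)\le m(\pi_t-\sigma)+Cm^2.
\]
By Lemma~\ref{lem:budget}(b), $|\Pi_{A_t}(z)-\sigma|\le C\sqrt D\le D/(2m)+C^2m/2$. This is the first inequality. It implies $\pi_t-\sigma\ge-Cm$, and hence $\Pi_{A_t}(z)-\pi_t\le-\frac12(\pi_t-\sigma)+Cm\le Cm$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
Write $V^*=V^*(A)$ and $\mu^*=\mu(a^*)$. On the $k$th use of $z$, let $\mu_k$ be the moment vector of the response, $\pi_k=(y-w_k)\cdot\mu_k$, and $\rho_k=z-w_k-\mu_k$. Fix $m\in\{1,\frac12,\dots,\frac1T\}$. Let $w'=w^*+m(y-w^*)\in W$ and $\xi_k=w'-w_k$. Lemma~\ref{lem:advance}(a) gives
\[
(\mu^*-\mu_k)\cdot\xi_k\ge-\zeta^2+m(\mu^*-\mu_k)\cdot(y-w^*)=-\zeta^2+m(V^*-\pi_k)+m\mu_k\cdot(w^*-w_k).
\]
Now $\rho_k=(z-w^*-\mu^*)+(w^*-w_k)+(\mu^*-\mu_k)$ and $w^*-w_k=\xi_k-m(y-w^*)$. Therefore
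\begin{align}
\rho_k\cdot\xi_k&\ge m(V^*-\pi_k)+|\xi_k|^2-C(\eta+m)|\xi_k|-Cm^2-\zeta^2\notag\\
&\ge m(V^*-\pi_k)+\tfrac12|\xi_k|^2-C(m^2+\eta^2+\zeta^2).\label{eq:drift}
\end{align}

Let $\hat\rho_k=z-w_k-\phi(y_k)$. Projection onto $W$ does not increase the distance to $w'$, so \eqref{eq:sgd} gives $\hat\rho_k\cdot\xi_k\le\frac k4(|\xi_k|^2-|\xi_{k+1}|^2)+C/k$. Summing,
\begin{equation}\label{eq:sum}
\sum_{k\le n}\hat\rho_k\cdot\xi_k\le\frac14\sum_{k\le n}|\xi_k|^2+C\ln T.
\end{equation}
The terms $(\rho_k-\hat\rho_k)\cdot\xi_k$ are martingale differences bounded by $C|\xi_k|$. By Hoeffding's lemma, for a small constant $\theta>0$,
\[
\exp\Big(\theta\sum_{k\le n}\big[(\rho_k-\hat\rho_k)\cdot\xi_k-\tfrac14|\xi_k|^2\big]\Big)
\]
is a supermartingale. By the maximal inequality and a union bound over $m$, with probability at least $1-T^{-2}$ the bound \eqref{eq:sum} also holds with $\rho_k-\hat\rho_k$ in place of $\hat\rho_k$, for all $n$ and $m$. Adding the two bounds and using \eqref{eq:drift},
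\[
\frac1n\sum_{k\le n}(V^*-\pi_k)\le Cm+\frac Cm\Big(\eta^2+\zeta^2+\frac{\ln T}{n}\Big).
\]
If $\eta+\zeta+\sqrt{\ln T/n}\le1$, choose $m$ within a factor of two of this number. Otherwise the claim is trivial. Finally, by the Azuma--Hoeffding inequality, with probability at least $1-T^{-2}$ average realized profit is within $C\sqrt{\ln T/n}$ of the average of the $\pi_k$ for all $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\emph{Baseline costs.} Choose outputs $y_1,\dots,y_d>0$ such that $w\mapsto(w(y_1),\dots,w(y_d))$ is injective on the span of $W$, and use these payments as coordinates. Then $W$ has nonempty interior and contains $y/2$, so it has an interior point $w^\circ$ with $0<w_j^\circ<y_j$ for all $j$. Nature uses distributions that put probability $\mu_j$ on $y_j$ and the rest on $0$, with $\mu\in[0,1/d]^d$. Note that $|\mu|\le1$. Let
\[
c_\alpha(\mu)=\sum_j\Gamma_\alpha(y_j\mu_j).
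\]
This function is convex in $\mu$ and nonincreasing in $\alpha$. Where $y_j\mu_j>\alpha$ for all $j$, its gradient has components $y_j-\alpha/\mu_j$, its Hessian is at least $\alpha I$, and $\partial c_\alpha/\partial\alpha=-\sum_j\ln(y_j\mu_j/\alpha)$.

Fix $\alpha_0\in(0,1/(2d)]$ so small that $\mu_j^\circ\equiv\alpha_0/(y_j-w^\circ_j)<1/d$ for all $j$. Then $y_j\mu_j^\circ>\alpha_0$ and $\nabla c_{\alpha_0}(\mu^\circ)=w^\circ$. By continuity, we can choose $\alpha_1\in(\alpha_0,2\alpha_0)$ and a closed ball $Q\subset(0,1/d)^d$ of radius $2r$ around $\mu^\circ$ such that $\nabla c_\alpha(\mu)\in W$ and $y_j\mu_j>\alpha_1$ for all $\alpha\in[\alpha_0,\alpha_1]$, $\mu\in Q$ and $j$. On this range, $c_\alpha$ and $-\partial c_\alpha/\partial\alpha$ are bounded away from zero.

Let $\kappa=\alpha_0^2/16$, and let $\eta\le r/2$ be small. Choose \emph{sites} $\mu^1,\dots,\mu^N$ within $r$ of $\mu^\circ$ and at least $2\eta$ apart, with $N$ even and of order $\eta^{-d}$. Given a contract $w$, call $f(\mu)=w\cdot\mu-c_\alpha(\mu)$ the \emph{baseline payoff}. We use the following fact.
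\begin{quote}
$(*)$ If $\mu$ is within $\eta$ of a site and $f(\mu)\ge\max f-\kappa\eta^2$, then every maximizer of $f$ is less than $\eta/2$ from $\mu$.
\end{quote}
Indeed, $f$ is nondecreasing on the segment from $\mu$ to a maximizer. If the segment had length at least $\eta/2$, strong concavity on $Q$ would make $f$ rise along it by at least $\alpha_0\eta^2/8>\kappa\eta^2$.

\emph{The technologies.} Time is divided into \emph{sweeps}, each consisting of $N/2$ blocks of $B$ periods. The first sweep has $\alpha=\alpha_0$. At the start of a block, let $S$ be the set of sites already used in the sweep. Nature draws a site $i\notin S$ uniformly. It introduces every $\mu\in[0,1/d]^d$ at cost
\[
c(\mu)=c_\alpha(\mu)-\kappa\eta\sum_{i'\in S}\max\{\eta-|\mu-\mu^{i'}|,0\},
\]
together with the \emph{hidden action} $\big(\mu^i,c_\alpha(\mu^i)-\kappa\eta^2\big)$. After each sweep, $S$ is emptied and $\alpha$ rises by $C\eta^2$, enough to lower $c_\alpha$ by at least $\kappa\eta^2$ on $Q$. There is room for $C^{-1}\eta^{-2}$ sweeps before $\alpha$ exceeds $\alpha_1$.

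Let $A_t$ consist of all actions introduced so far. It is compact, contains the null action, and has nonnegative costs for small $\eta$. The sequence is advancing and does not depend on the principal's play. Every action $\mu$ introduced before the current block costs at least the current $c(\mu)$, so such actions can be ignored.

\emph{Responses.} Let $H_i$ be the set of contracts under which the hidden action at site $i$ would be a best response. Since $c\le c_\alpha$, fact $(*)$ shows that, for $w\in H_i$, all maximizers of $f$ are less than $\eta/2$ from $\mu^i$. The sets $H_i$, $i\notin S$, are therefore disjoint.

Next, if a maximizer of $f$ is less than $\eta/2$ from an unused site, then without the hidden action every best response maximizes $f$. For a best response $\mu$ with $c(\mu)=c_\alpha(\mu)$, this follows from $c\le c_\alpha$. Any other best response is within $\eta$ of a used site, and by $(*)$ less than $\eta$ from the unused one, which is impossible.

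\emph{Profits.} Under the cost $c$, dilution by $\lambda$ lowers surplus by at most $d\alpha\ln(1/\lambda)+\kappa\eta(1-\lambda)$. By \eqref{eq:dil}, every contract outside $H_i$ earns at most $d\alpha+\kappa\eta$.

Now let $\tau=\sqrt\kappa\,\eta$ and $\nu=\mu^i/(1+\tau)$, and consider $w=\nabla c_\alpha(\nu)\in W$. Then $\nu$ maximizes $f$, it is less than $\eta/2$ from $\mu^i$, and
\[
f(\nu)-f(\mu^i)=d\alpha\big(\tau-\ln(1+\tau)\big)\le\tau^2/2<\kappa\eta^2.
\]
So the agent takes the hidden action, and the profit is $(y-w)\cdot\mu^i=d\alpha(1+\tau)\ge d\alpha+4\kappa\eta$. Regret is thus at least $3\kappa\eta$ in every period with $w_t\notin H_i$, and it is nonnegative in the others.

\emph{Information.} Condition on everything before the block. Let $\mathbb P_i$ be the law of play in the block when the site is $i$, and $\mathbb P_0$ its law with no hidden action. Nature breaks ties identically under the two laws for contracts outside $H_i$. Let $n_i$ count the periods of the block with $w_t\in H_i$. By disjointness, the average of $\E_0n_i$ over $i\notin S$ is at most $2B/N$.

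If actions are observed, take $B=\lfloor N/4\rfloor$. The two laws agree until a contract in $H_i$ is offered. Hence $\E_in_i\le B\,\mathbb P_0(n_i>0)\le B\,\E_0n_i$, whose average is at most $B/2$.

If only output is observed, consider a contract in $H_i$. The responses under the two laws lie in $Q$ and within $\eta/2$ of each other, so the Kullback--Leibler divergence between their output distributions is at most $C\eta^2$. The chain rule and Pinsker's inequality, applied to the principal's observations, give $\E_in_i\le\E_0n_i+B\sqrt{C\eta^2\E_0n_i}$. By Jensen's inequality, the average is at most $2B/N+B\sqrt{2C\eta^2B/N}$. This is at most $B/2$ if $B$ is a sufficiently small constant multiple of $N/\eta^2$.

In both cases, a complete block has expected regret at least $\kappa\eta B$. The construction lasts for $C^{-1}\eta^{-2}NB$ periods, which is of order $\eta^{-(2d+2)}$ in the first case and $\eta^{-(2d+4)}$ in the second. Take $\eta$ to be a small constant multiple of $T^{-1/(2d+2)}$ or $T^{-1/(2d+4)}$, so that it lasts at least $T$ periods. For large $T$ we have $B\le T/2$, so average regret is at least $\kappa\eta/2$.

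For the claim in Section~\ref{sec:ind}, fix a small $\eta$, keep $\alpha=\alpha_0$ and $S=\emptyset$, and replace the hidden action by a fresh draw in every period. This gives $\Reg{ind,act}\ge3\kappa\eta(1-1/N)$ for all $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Given Lemma~\ref{lem:lower}, only the upper bounds remain.

\emph{Observed actions.} Let $\eta=2^{-J}$ be within a factor of two of $T^{-1/(2d+2)}$. Set $m_j=2^{-j}$ and $B=\eta^{-1}\sum_{j=0}^J2^{j(d-1)}$. A probe that ends in a surprise is repeated with the enlarged $K$. A block ends after $B$ probes without surprise, and $K$ is never reset.

A block begins with $Z$ as the only active cube. At each level $j=0,\dots,J$, the principal probes the center of every active cube at scale $m_j$. A cube \emph{survives} if its score is within $Lm_j$ of the best score at that level, for a constant $L$ chosen below. Halving the sides of the survivors produces the active cubes of the next level. This takes at most $\sum_j2^{jd}\le B$ probes. For the rest of the block, she probes the center of a level-$J$ survivor at scale $\eta$.

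Let the block have first technology $A$ and advance $\zeta$. Put $g=V^*(A)-\Pi_A$, which is nonnegative and Lipschitz on $Z$ and vanishes at some $z^*\in Z$. Consider a probe of $z$ at scale $m$ without surprise, with score $\sigma$, and put $h=V^*(A)-\sigma$. Lemma~\ref{lem:budget} gives $|\Pi_{A_t}-\Pi_A|\le C\zeta$ and hence $|V^*(A_t)-V^*(A)|\le C\zeta$. Since $\pi_t\le V^*(A_t)$, Lemma~\ref{lem:probe} yields a constant $C_1$ with
\begin{equation}\label{eq:gap}
|g(z)-h|\le\tfrac12h+C_1(m+\zeta),\qquad V^*(A_t)-\pi_t\le g(z)+C_1(m+\zeta).
\end{equation}

Suppose $m_j\ge\zeta$ and a cube containing $z^*$ is active at level $j$. By \eqref{eq:gap}, its center has $h\le2g+4C_1m_j\le C_2m_j$ for a constant $C_2$, while every active center has $h\ge-4C_1m_j$. With $L=C_2+4C_1$, this cube survives. Every survivor has $h\le(C_2+L)m_j$, so \eqref{eq:gap} gives $g\le Cm_j$ throughout each survivor. By induction, this holds at all levels with $m_j\ge\zeta$, which include level $0$.

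Cubes at later levels lie inside these survivors. Thus every center probed at level $j$ has $g\le C(m_j+\zeta)$, whether or not $m_j\ge\zeta$. The block's periods without surprise therefore have total regret at most
\[
C\sum_{j}2^{jd}m_j+C(\eta+\zeta)B\le C(\eta+\zeta)B.
\]
There are at most $2T/B$ blocks. By \eqref{eq:holder} and the count of surprises, average regret is at most
\[
C\big(\eta+(B/T)^{1/(d+2)}+\eta^{-(d+2)}/T\big).
\]
Here $1/T\le C\eta^{2d+2}$. Also $B\le2\eta^{-d}$ if $d\ge2$, and $B=(J+1)/\eta$ if $d=1$. The expression is thus at most $C\eta\Lambda_T$.

\emph{Observed output.} Use blocks of $B=\lceil\sqrt T\rceil$ periods. Let $\eta=B^{-1/(d+2)}$, and take an $\eta$-net of $Z$ with $N\le C\eta^{-d}$ points. In each period, the principal uses the point with the highest index and updates it by \eqref{eq:sgd}. The index of a point used $n$ times in the current block is its average realized profit plus $L\sqrt{\ln T/n}$, and it is infinite if $n=0$. Here $L$ is the constant of Lemma~\ref{lem:sgd}.

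On the event of that lemma, one point always has index at least $\underline V\equiv V^*(A)-C(\eta+\zeta)$. Every point therefore has index at least $\underline V$ just before its last use. A point used $n$ times in all thus earns at least $n\underline V-L\sqrt{n\ln T}-2$. By the Cauchy--Schwarz inequality, a complete block earns at least $B\underline V-L\sqrt{NB\ln T}-2N$.

Since $N/B\le C\eta^2$, Lemma~\ref{lem:advance}(b) bounds the block's average realized regret by $C(\eta\sqrt{\ln T}+\zeta)$. By \eqref{eq:holder}, the mean advance over blocks is at most $C(B/T)^{1/(d+2)}\le C\eta$. Failures of the event and the incomplete block add at most $C/\sqrt T$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:const}}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let nature break ties by a rule that depends only on the contract and the set of best responses. Consider an auxiliary process with the same policy, in which agent $t$ has only the null action and the families $j\le k_t$. By Section~\ref{sec:ind}, $\pi(w_t,a_t)\le p$ in every period of this process. Agent $t$'s technology depends only on the first $t$ digits of $k$, so the $t$th digit is uniform and independent of $(w_t,k_{t-1})$, where $k_0=0$. Define
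\[
\Psi(j)=\max_{i\le j}\ \max_{0\le q\le x}\Big\{\frac qx\ip{w_t}{F_i}-\Gamma_p(q)\Big\},\qquad j=0,\dots,M^T.
\]
This function is nondecreasing, with values in $[0,1]$. Given $k_{t-1}$, the $M$ possible intervals $(k_t,k_t+M^{T-t}]$ are disjoint. Hence, with probability at least $1-1/(\gamma M)$,
\begin{equation}\label{eq:flat}
\Psi(k_t+M^{T-t})<\Psi(k_t)+\gamma.
\end{equation}

Each action of $A(k)$ that agent $t$ lacks, including the target, has index at most $k_t+M^{T-t}$ and surcharge at least $t\gamma$. Under \eqref{eq:flat}, it pays him strictly less than $\Psi(k_t)-(t-1)\gamma$. Some action that he has pays at least that much. His best responses are therefore the same as under $A(k)$. The true and auxiliary processes can thus be coupled to coincide with probability at least $1-T/(\gamma M)$. Since profit never exceeds one, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
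Note that $\delta\le1$. For $s\in[0,1]$, the contract $v=(1-x/4)sy+(x/4)w$ belongs to $W$, and
\[
\ip{v}{F_j}/x=(1-x/4)s+\ip{w}{F_j}/4.
\]
Choose $s$ so that this ratio equals $\frac12-\delta/16$ for $j=k+1$. It is then at most $\frac12-\delta/4$ for $j\le k$.

Let $\psi(\sigma)=\max_{0\le q\le x}\{\sigma q-\Gamma_p(q)\}$. On $[0,\frac12]$ we have $\psi(\sigma)=-p\ln(1-\sigma)$, whose slope is at least $p=x/2$. At $\sigma=\frac12$, the maximizer is $q=x$. Under $v$, the target therefore gives the agent
\[
\psi(\tfrac12)-x\delta/16-T\gamma\ge\psi(\tfrac12)-x\delta/8\ge\psi(\tfrac12-\delta/4).
\]
No other action gives him more than the last expression. So the target is a best response, and the profit is $x(\frac12+\delta/16)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, 3 implies 1]
Suppose $\ell(4\delta)=\infty$ for some $\delta>0$. In a $4\delta$-ladder, replace each $F_k$ by
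\[
\tfrac12F_k+b_k\delta_{\bar y}+(\tfrac12-b_k)\delta_0,\qquad b_k=\tfrac12\big(1-\ip{y}{F_k}/\bar y\big),
\]
which has mean $x=\bar y/2$. The terms whose $b_k$ lie in one interval of length $\delta$ form a $\delta$-ladder. Hence there are arbitrarily long $\delta$-ladders with common mean $x$.

Fix $T$, and set $p=x/2$ and $\gamma=x\delta/(16T)$. For any $M$, take such a ladder of length $M^T+1$. Lemmas~\ref{lem:hide} and~\ref{lem:target} give $\Reg{con,act}\ge x\delta/16-T/(\gamma M)$. Letting $M\to\infty$ shows that $\Reg{con,act}\ge x\delta/16$ for every $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By \eqref{eq:e}, it suffices to prove $\Reg{con,act}\ge1/e$. Fix $x\in(0,1)$ and let $p=x/e$, so that $\Gamma_p(x)=x-2x/e<x/2$. Set $y_0=x$. Given $y_{j-1}<1$, choose $w^j\in W$ that vanishes on $[0,y_{j-1}]$ and pays $1$ at output $1$. Then choose $y_j\in(y_{j-1},1)$ with $w^j(y_j)\ge\frac12$. Let $F_j=(x/y_j)\circ\delta_{y_j}$, which has mean $x$.

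Under $A(k)$, the contract $w^{k+1}$ pays at least $x/2$ in expectation for the target, and nothing for any other action. For small $\gamma$, we can scale it down so that it exactly covers the target's cost. The target is then a best response, and $V^*(A(k))\ge2x/e-T\gamma$. By Lemma~\ref{lem:hide},
\[
\Reg{con,act}\ge x/e-T\gamma-T/(\gamma M).
\]
Let $M\to\infty$, then $\gamma\to0$, then $x\to1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
(a) A nonlinear $w\in W$ has $w(y_0)/y_0<w(y_1)/y_1$ for some positive outputs $y_0,y_1$. Let $x=\min\{y_0,y_1\}$, $F_j=(x/y_j)\circ\delta_{y_j}$ and $\delta=\ip{w}{F_1-F_0}>0$. Form $A(0)$ with $T=M=1$, $p=x/2$ and $\gamma=x\delta/16$. Under a linear contract, the agent strictly prefers $(F_0,\Gamma_p(x))$ to the target, so profit is at most $p$. Lemma~\ref{lem:target} gives $V^*(A(0))>p$.

(b) If $A\supseteq A_0$, equation \eqref{eq:env} gives $-\ln(1-s)\,V^*(A)\ge u_{A_0}(sy)$ for all $s\in(0,1)$. So $V^*(A_t)\ge v(A_0)$ in every period, which proves the first claim.

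The second claim follows the argument of \cite{PT}. Let $p=v(A_0)$, and add to $A_0$ every action $(F,\Gamma_p(\ip yF))$ with $F\in\Delta(Y)$. Each $(F,c)\in A_0$ satisfies $c\ge s\ip yF+p\ln(1-s)$ for all $s\in[0,1)$, that is, $c\ge\Gamma_p(\ip yF)$. Every best response is therefore one of the added actions. By Section~\ref{sec:ind}, no contract earns more than $p$.
\end{proof}

\end{document}
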